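# A Short Proof of the Regret Bound for Distributionally Robust Online Markov Games with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and Lin (2025) give an instance-dependent regret bound for DR-CCE-LSI, an algorithm that learns a robust coarse correlated equilibrium (CCE) of a $d$-rectangular linear Markov game from online interaction. We give a short proof for the same algorithm, parameters and assumptions. Its only concentration tool is the scalar Azuma–Hoeffding inequality.

The proof uses two consequences of the features lying in the simplex. The exploration bonus is linear in the features, so it needs no covering argument of its own. The bonus is also never small, so it pays for every lower-order error. The resulting bound is slightly stronger than the original: one of its two terms disappears and the other is halved.

## 1 Introduction

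In a distributionally robust Markov game, the players collect data in a nominal environment, but each is judged under the least favorable dynamics in an uncertainty set. Zheng and Lin (2025), henceforth ZL, study this problem with linear function approximation. Their main result, Theorem 5.1, bounds the regret of DR-CCE-LSI by a martingale term plus the sum of the bonuses along the observed trajectories.

**The existing proof.** ZL adapt the analysis of linear MDPs (Jin et al. 2020). They use eight lemmas of their own, the self-normalized inequality for vector martingales (Abbasi-Yadkori, Pál and Szepesvári 2011), a trace inequality and covering numbers of Euclidean balls. These tools were designed for arbitrary bounded features, whereas here every feature is a probability vector. This suggests a question:

> *How much of the analysis is still needed once the simplex structure is used throughout?*

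**Our main contributions.**

- We derive the theorem from one union bound, one backward induction and one martingale indexed by episodes. No lemma of ZL is used. The only results taken without proof are the robust Bellman equation and Hoeffding's lemma.
- We observe that the bonus of player $i$ is everywhere at least $\beta_i/\sqrt K$. Hence equilibrium errors do not accumulate over the horizon, and a crude martingale estimate suffices.
- We bound the regret of each player by twice that player's total bonus, with no additive term.

## 2 Related work

### 2.1 Robust online linear MDPs

The coordinatewise bonus and the outline "confidence, optimism, sum of bonuses" come from Liu and Xu (2024), who build on Jin et al. (2020). We keep that outline. The dual formula for total variation balls goes back to Iyengar (2005). The range bound $\min\{H,1/\sigma\}$ appears in Lu et al. (2024) and in Liu, Wang and Xu (2024), and the vanishing minimal value assumption is due to Lu et al. Dong et al. (2022) include an explicit $K^{-1/2}$ term in a tabular robust bonus. The bonus studied here has such a floor already.

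### 2.2 Robust Markov games

After ZL, Gai and Shi (2026) treated per-agent linear features under different sampling protocols, and Ghosh, Atia and Wang (2026) treated general function classes. Both analyze other algorithms. We know of no proof of the theorem of ZL other than the original.

### 2.3 Online linear Markov games and bandits

Rounding a game to a finite cover before computing its CCE is an idea of Xie et al. (2020). The benefit of keeping optimistic estimates linear in the features was used by Zanette et al. (2020) and by Neu and Pike-Burke (2020). Confidence bounds obtained from a scalar inequality and a net are also classical; see Russo and Van Roy (2013) and Lattimore and Szepesvári (2020, Chapter 20). Here such a net costs only a constant factor, because the algorithm already carries a larger one.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[f]_\alpha=\min\{f,\alpha\}$ and $\mu f=\int f\,d\mu$. For a vector of measures, $\mu f$ is taken coordinatewise. The $j$th basis vector is $\mathbf 1_j$. All functions and policies are measurable, and inequalities between functions hold pointwise.

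## 3 Preliminaries

### 3.1 Distributionally robust Markov game

There are $n$ players, a state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$ and a horizon $H$. The nominal kernels are $P_h^0$. Player $i$ has known rewards $r_{i,h}:\mathcal S\times\mathcal A\to[0,1]$ and an uncertainty level $\sigma_i\in[0,1]$. Put
$$B_i=\min\{H,1/\sigma_i\}\ge1 .$$

### 3.2 $d$-Rectangular robust linear Markov game

**Assumption 3.1 (Linear Markov game).** A known map $\phi$ sends $\mathcal S\times\mathcal A$ into the probability simplex of $\mathbb R^d$. The rewards are linear in $\phi$, and
$$P_h^0(\cdot\mid s,a)=\sum_{j=1}^d\phi_j(s,a)\,\mu_{h,j}$$
for a vector $\mu_h=(\mu_{h,j})_{j\in[d]}$ of unknown probability measures.

At each $(h,s,a)$, the uncertainty set $\mathcal U_{i,h}(s,a)$ consists of the mixtures $\sum_j\phi_j(s,a)\mu_j'$ in which each $\mu_j'$ is a probability measure within total variation distance $\sigma_i$ of $\mu_{h,j}$.

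**Robust value function and Bellman equation.** For a joint Markov policy $\pi$, let $V^\pi_{i,h}$ and $Q^\pi_{i,h}$ be the worst-case expected returns of player $i$ over these sets. They satisfy $V^\pi_{i,H+1}=0$ and the robust Bellman equation (Iyengar 2005; Liu and Xu 2024):
$$Q^\pi_{i,h}(s,a)=r_{i,h}(s,a)+\inf_{P\in\mathcal U_{i,h}(s,a)}PV^\pi_{i,h+1},\qquad V^\pi_{i,h}(s)=\mathbb E_{a\sim\pi_h(s)}Q^\pi_{i,h}(s,a).\tag{1}$$

**Solution concept and optimality.** In episode $k\in[K]$ the players receive a state $s_1^k$, which may depend on the past, and run a policy $\pi^k$ under $P^0$. Define
$$\mathrm{Regret}_i(K)=\sum_{k=1}^K\Big[\sup_{\pi_i'}V_{i,1}^{\pi_i'\times\pi^k_{-i}}(s_1^k)-V_{i,1}^{\pi^k}(s_1^k)\Big],\qquad \mathrm{Regret}(K)=\max_i\mathrm{Regret}_i(K).$$
Here $\pi_i'$ ranges over the Markov policies of player $i$, and $\pi^k_{-i}$ is the marginal of $\pi^k$ on the other players.

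If $d=1$, the rewards do not depend on states or actions, so the regret is zero. We assume $d\ge2$ from now on.

## 4 Distributionally robust Markov game with linear function approximation

### 4.1 Vanishing minimal value

**Assumption 4.1 (Vanishing minimal value).** For all $i$, $h$ and $\pi$, we have $\min_sV^\pi_{i,h}(s)=0$.

For any $f:\mathcal S\to[0,H]$, define a function on $\mathcal S\times\mathcal A$ by
$$\mathcal T_{i,h}f=r_{i,h}+\sum_{j=1}^d\phi_j\max_{\alpha\in[0,H]}\big\{\mu_{h,j}[f]_\alpha-\sigma_i\alpha\big\}.$$
Robustness enters the proof only through the following facts, which are proved in Appendix A.1.

**Proposition 4.2.** *Under Assumptions 3.1 and 4.1:*

*(a) For every policy $\pi$, we have $Q^\pi_{i,h}=\mathcal T_{i,h}V^\pi_{i,h+1}\le B_i$.*

*(b) If $f,g:\mathcal S\to[0,H]$ satisfy $f\le g+U$ with $U\ge0$, then $\mathcal T_{i,h}f\le\mathcal T_{i,h}g+P_h^0U$.*

Part (b) does not require a vanishing minimum. This matters because the algorithm's estimates need not have one: in the first episode they equal $B_i$ everywhere. Lemma D.4 of ZL identifies $\mathcal T_{i,h}$ with the worst-case backup on these estimates. We never need that identification.

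### 4.2 Distributionally robust CCE least square iteration

**Parameters.** Fix $\delta\in(0,1)$ and a constant $c\ge4000$. As in ZL, the ridge parameter is $1$, and
$$M=\frac{ndHK}{\delta},\qquad\epsilon=\frac1{KH},\qquad\beta_i=B_i\sqrt{c\,nd\log M}.$$
The large constant $c_\beta$ chosen in their proof lies in this range. Note that $M\ge2HK\ge2$, and so $\beta_i\ge50B_i\sqrt d$.

**Training process.** Write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$, and set
$$\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad b^k_{h,j}=\sqrt{\mathbf 1_j^\top(\Lambda_h^k)^{-1}\mathbf 1_j},\qquad\hat\mu_h^kf=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau f(s_{h+1}^\tau).$$

> **Algorithm 1 (DR-CCE-LSI, from ZL).** In episode $k$, set $V^k_{i,H+1}=0$. For $h=H,\dots,1$:
>
> 1. For all $i,j$, let $\hat w^k_{i,h,j}=\max_{\alpha\in[0,H]}\{(\hat\mu_h^k[V^k_{i,h+1}]_\alpha)_j-\sigma_i\alpha\}$.
> 2. Let $\Gamma^k_{i,h}=\beta_i\langle\phi,b_h^k\rangle$ and $Q^k_{i,h}=\min\{r_{i,h}+\langle\phi,\hat w^k_{i,h}\rangle+\Gamma^k_{i,h},\,B_i\}$.
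> 3. (Find-CCE.) Choose a tuple $(\tilde Q_i)_i$ from a fixed $\epsilon$-cover $\mathcal C_h$ with $\max_i\|\tilde Q_i-Q^k_{i,h}\|_\infty\le\epsilon$. Let $\pi_h^k(s)$ be the CCE assigned to the matrix game $(\tilde Q_i(s,\cdot))_i$.
> 4. Let $V^k_{i,h}(s)=\mathbb E_{a\sim\pi_h^k(s)}Q^k_{i,h}(s,a)$.
>
> Then run $\pi^k$ for one episode.

A CCE of a matrix game is a distribution on $\mathcal A$ under which no player gains by switching to an independently drawn action.

**About the bonus term.** ZL write the bonus as $\beta_i\sum_j(\phi_j\mathbf 1_j^\top(\Lambda_h^k)^{-1}\mathbf 1_j\phi_j)^{1/2}$. This equals $\Gamma^k_{i,h}$ because $\phi_j\ge0$. Since $\|\phi\|_2\le\|\phi\|_1=1$, we have $I\preceq\Lambda_h^k\preceq KI$. Therefore
$$K^{-1/2}\le b^k_{h,j}\le1\qquad\text{and}\qquad\Gamma^k_{i,h}\ge\beta_i/\sqrt K\ge4\epsilon.\tag{2}$$

**The cover used by Find-CCE.** Suppose $0\le V^k_{i,h+1}\le B_i$. Taking $\alpha=0$ gives $\hat w^k_{i,h,j}\ge0$. Each summand of $\hat\mu_h^k[V^k_{i,h+1}]_\alpha$ has norm at most $H$, so $\hat w^k_{i,h,j}\le HK$. By backward induction, all $Q^k_{i,h}$ and $V^k_{i,h}$ take values in $[0,B_i]$. Since $\beta_i\le\sqrt c\,M^2$,
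$$Q^k_{i,h}=\min\{r_{i,h}+\langle\phi,\theta_i\rangle,\,B_i\},\qquad\theta_i=\hat w^k_{i,h}+\beta_ib_h^k\in[0,cM^2]^d .$$
Rounding the coordinates of each $\theta_i$ down to multiples of $\epsilon$ changes $Q^k_{i,h}$ by at most $\epsilon$. This gives a cover with at most $(cM)^{3nd}$ elements.

The proof does not depend on this choice. We allow any cover, fixed in advance, with
$$|\mathcal C_h|\le(cM)^{10nd}.\tag{3}$$
This includes the grid above and any cover of minimum size. It also includes the cover built by ZL, whose size is at most
$$\big(1+8H\sqrt{dK}/\epsilon\big)^{nd}\big(1+8\sqrt d\max_i\beta_i^2/\epsilon^2\big)^d\le(cM)^{7nd}.$$

As in their analysis (Appendix C.2 and Lemma D.3), one element of the cover serves all states, and each element has a fixed CCE $\tilde\pi(s)$ at each state. Each element thus determines nonrandom functions $\tilde V_i(s)=\mathbb E_{a\sim\tilde\pi(s)}\tilde Q_i(s,a)$. The element chosen in step 3 has $\tilde\pi=\pi_h^k$, so
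$$\|V^k_{i,h}-\tilde V_i\|_\infty\le\epsilon.\tag{4}$$

## 5 Theoretical results

Let
$$W_K=\sum_{k=1}^K\sum_{h=1}^H\langle\phi_h^k,b_h^k\rangle=\sum_{k=1}^K\sum_{h=1}^H\sum_{j=1}^d\sqrt{\phi^k_{h,j}\mathbf 1_j^\top(\Lambda_h^k)^{-1}\mathbf 1_j\phi^k_{h,j}}.$$

**Theorem 5.1 (Instance dependent upper bound).** *Under Assumptions 3.1 and 4.1, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}_i(K)\le2\beta_iW_K\qquad\text{for every }i\in[n].$$
*In particular, the bound of ZL holds:*
$$\mathrm{Regret}(K)\le8\min\Big\{H,\frac1{\min_i\sigma_i}\Big\}\sqrt{2HK\log\frac{3n}{\delta}}+4\max_i\{\beta_i\}\,W_K .$$

The proof is in Appendix A.2.

**From the bonus sum to a rate.** ZL observe that $W_K$ can grow linearly in $K$. Their $\sqrt K$ rate comes from a lower bound on the design matrices, and it follows here in the same way.

**Corollary 5.2.** *On the event of Theorem 5.1, suppose that $\Lambda_h^k\succeq(\kappa k/d)I$ for all $h,k$ and some $\kappa>0$. Then*
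$$\mathrm{Regret}(K)\le4dH\min\Big\{H,\frac1{\min_i\sigma_i}\Big\}\sqrt{\frac{c\,nK\log M}{\kappa}} .$$

Appendix A.3 gives the proof and relates the hypothesis to their Corollary 5.3.

**Discussion on the proof.** The table shows what replaces each part of the original argument.

| Task | ZL | This paper |
|---|---|---|
| Size of the function class | Weight bound, trace inequality, separate covers for weights and bonuses (D.1, D.2, E.1, E.2) | One grid in a cube |
| Regression error | Self-normalized vector inequality and determinant bound (B.4, D.4, E.4) | Scalar Azuma–Hoeffding and a union bound |
| Comparing values | Optimism for both the best response and the played policy, then a regret recursion (B.6, D.3) | One induction using Proposition 4.2(b) |
| Passing to observed bonuses | Two martingales with $KH$ steps each (B.5) | One martingale with $K$ steps, absorbed by (2) |

## 6 Conclusion

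With simplex features, the bonus of DR-CCE-LSI is a shift of the weight vector whose coordinates are all at least $\beta_i/\sqrt K$. This reduces the regret analysis to scalar concentration and an order property of the dual backup. The argument does not improve the dependence on $H$, which remains a separate question.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

Dong, J.; Li, J.; Wang, B.; and Zhang, J. 2022. Online policy optimization for robust MDP. arXiv:2209.13841.

Gai, J.; and Shi, L. 2026. Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125.

Ghosh, D.; Atia, G. K.; and Wang, Y. 2026. Interactive distributionally robust multi-agent learning with general function approximation. arXiv:2609.32048.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58: 13–30.

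Iyengar, G. N. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30: 257–280.

Jin, C.; Yang, Z.; Wang, Z.; and Jordan, M. I. 2020. Provably efficient reinforcement learning with linear function approximation. *COLT*.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Liu, Z.; Wang, W.; and Xu, P. 2024. Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521.

Liu, Z.; and Xu, P. 2024. Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. *AISTATS*.

Lu, M.; Zhong, H.; Zhang, T.; and Blanchet, J. 2024. Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. arXiv:2404.03578.

Neu, G.; and Pike-Burke, C. 2020. A unifying view of optimism in episodic reinforcement learning. arXiv:2007.01891.

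Russo, D.; and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Xie, Q.; Chen, Y.; Wang, Z.; and Yang, Z. 2020. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*.

Zanette, A.; Lazaric, A.; Kochenderfer, M.; and Brunskill, E. 2020. Learning near optimal policies with low inherent Bellman error. *ICML*.

Zheng, Z.; and Lin, Y. 2025. Distributionally robust online Markov game with linear function approximation. arXiv:2511.07831.

## A Proof of Main Theorem

### A.1 Proof of Proposition 4.2

(a) Drop the index $i$. By (1) and the product form of the uncertainty set, the equality follows from the standard identity
$$\inf_{D_{\rm TV}(\mu',\mu)\le\sigma}\mu'f=\max_{\alpha\in[0,H]}\{\mu[f]_\alpha-\sigma\alpha\}\qquad(0\le f\le H,\ \min f=0).$$
For "$\ge$", note that $\mu'f\ge\mu'[f]_\alpha\ge\mu[f]_\alpha-\sigma\alpha$. For "$\le$", take a quantile $\alpha\in[0,H]$ with $\mu(f>\alpha)\le\sigma\le\mu(f\ge\alpha)$. Move mass $\sigma$ to a zero of $f$, taking all the mass on $\{f>\alpha\}$ and the rest from $\{f=\alpha\}$. The resulting measure has $\mu'f=\mu[f]_\alpha-\sigma\alpha$.

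Since $\alpha\ge\mu_{h,j}[f]_\alpha$, we also have $\mathcal T_hf\le1+(1-\sigma)\sup f$. Backward induction gives $Q_h^\pi\le1/\sigma$, and $Q_h^\pi\le H$ because rewards are at most $1$.

(b) Since $U\ge0$, we have $[f]_\alpha\le[g]_\alpha+U$. Integrate against $\mu_{h,j}$, subtract $\sigma\alpha$, maximize over $\alpha$, and average with weights $\phi_j$. ∎

### A.2 Proof of Theorem 5.1

We use two lemmas, proved in Appendix B.

**Lemma A.1 (Confidence).** *With probability at least $1-1/M$, for all $i,h,k$,*
$$\big|r_{i,h}+\langle\phi,\hat w^k_{i,h}\rangle-\mathcal T_{i,h}V^k_{i,h+1}\big|\le\tfrac12\Gamma^k_{i,h}.\tag{5}$$

Let $G^k_{i,h}=\min\{\frac32\Gamma^k_{i,h},B_i\}$. With these functions and $\pi^k$ held fixed, define the nominal value
$$U^k_{i,h}(s)=\mathbb E_{\pi^k,P^0}\Big[\sum_{t=h}^HG^k_{i,t}(s_t,a_t)\,\Big|\,s_h=s\Big],\qquad U^k_{i,H+1}=0 .$$

**Lemma A.2 (Comparison).** *If (5) holds, then for all $i,h,k$ and every deviation $\pi_i'$,*
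$$V_{i,h}^{\pi_i'\times\pi^k_{-i}}-2\epsilon\ \le\ V^k_{i,h}\ \le\ V^{\pi^k}_{i,h}+U^k_{i,h}.$$

*Proof of Theorem 5.1.* Fix $i$ and put $Y_k=\sum_hG^k_{i,h}(s_h^k,a_h^k)\in[0,HB_i]$. Given the history up to and including $s_1^k$, the mean of $Y_k$ is $U^k_{i,1}(s_1^k)$. By Azuma–Hoeffding (Lemma C.1), with probability at least $1-1/M$,
$$\sum_kU^k_{i,1}(s_1^k)\le\sum_kY_k+HB_i\sqrt{K\log M}.$$
These $n$ inequalities and (5) hold together with probability at least $1-(n+1)/M\ge1-\delta$. On that event, Lemma A.2 gives
$$\mathrm{Regret}_i(K)\le2K\epsilon+\sum_kU^k_{i,1}(s_1^k)\le2+HB_i\sqrt{K\log M}+\tfrac32\beta_iW_K .$$
By the choice of $\beta_i$, each of the first two terms on the right is at most $\frac14\beta_iH\sqrt K$. By (2), $H\sqrt K\le W_K$. The total is therefore at most $2\beta_iW_K$. ∎

### A.3 Proof of Corollary 5.2

The hypothesis gives $b^k_{h,j}\le\sqrt{d/(\kappa k)}$, so $W_K\le2H\sqrt{dK/\kappa}$. Now apply Theorem 5.1. ∎

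**Remark.** Corollary 5.3 of ZL assumes three conditions, which its proof uses in the following form.

1. For every proper subspace $E\subset\mathbb R^d$, the states $s$ with $\phi(s,a)\in E$ for some $a$ form a Lebesgue null set.
2. Any $d$ linearly independent features $x_1,\dots,x_d$ satisfy $\sum_lx_lx_l^\top\succeq\kappa I$, for a fixed $\kappa\in(0,1]$.
3. Each state has a density given the past.

By 1 and 3, the step-$h$ features of any $d$ consecutive episodes are almost surely linearly independent. Condition 2 then gives $\Lambda_h^k\succeq(1+\kappa\lfloor(k-1)/d\rfloor)I\succeq(\kappa k/d)I$, so Corollary 5.2 yields their rate.

We assume the eigenvalue bound directly because, in this form, the three conditions are incompatible for $d\ge2$. Under 1 and 3 the features span $\mathbb R^d$, so any two distinct features extend to a basis of features. By 2 they are at distance at least $\sqrt{2\kappa}$, so there are finitely many features. Condition 1 then makes $\mathcal S$ a null set, contradicting 3. Theorem 5.1 does not involve these conditions.

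## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

For $h=H$ the left side of (5) is zero. Fix $i$, $k$ and $h<H$, and drop these indices where no confusion arises. For $v\in\mathbb R^d$ and $g:\mathcal S\to[0,B]$, put
$$Z(v,g)=\sum_{\tau<k}\langle v,\phi^\tau\rangle\big(g(s^\tau_{h+1})-\langle\phi^\tau,\mu g\rangle\big).$$

**A finite family of scalar martingales.** Consider the pairs $(v,g)$ with
$$v\in(\epsilon\mathbb Z\cap[-1,1])^d,\qquad g=[\max\{\tilde V_i,0\}]_{\alpha'},$$
where $\tilde V_i$ comes from an element of $\mathcal C_{h+1}$ and $\alpha'\in\epsilon\mathbb Z\cap[0,B]$. These pairs do not depend on the data.

Given the history through $(s_h^\tau,a_h^\tau)$, the $\tau$th summand of $Z(v,g)$ has mean zero and lies in an interval of length $B|\langle v,\phi^\tau\rangle|$. By Lemma C.1, the implication
$$\sum_{\tau<k}\langle v,\phi^\tau\rangle^2\le4\quad\Longrightarrow\quad|Z(v,g)|\le\beta/3\tag{6}$$
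fails with probability at most $2e^{-\beta^2/(18B^2)}=2M^{-cnd/18}$.

There are at most $M$ choices of $(i,h,k)$, at most $M^{2d}$ of $v$, and at most $M^2$ of $\alpha'$. With (3), the probability that any instance of (6) fails is at most
$$2(cM)^{15nd}M^{-cnd/18}\le M^{nd(16+15\log_2c-c/18)}\le1/M,$$
because $M\ge2$ and $c\ge4000$. Assume from now on that no instance fails.

**The regression error.** Take $j\in[d]$ and $f=[V^k_{i,h+1}]_\alpha$ with $\alpha\in[0,H]$. Replacing $\alpha$ by $\min\{\alpha,B\}$ leaves $f$ unchanged, so we may assume $\alpha\le B$. Let $u=\Lambda^{-1}\mathbf 1_j/b_j$. The definitions of $\Lambda$ and $\hat\mu$ give
$$\|u\|_2^2+\sum_{\tau<k}\langle u,\phi^\tau\rangle^2=u^\top\Lambda u=1,\qquad\frac{(\hat\mu f-\mu f)_j}{b_j}=Z(u,f)-\langle u,\mu f\rangle.\tag{7}$$

Round $u$ and $\alpha$ toward zero to multiples of $\epsilon$, and use (4). This gives a pair $(v,g)$ in the family with $\|u-v\|_\infty\le\epsilon$ and $\|f-g\|_\infty\le\epsilon$. Since $|\langle u-v,\phi^\tau\rangle|\le\epsilon$ and $|\langle u,\phi^\tau\rangle|\le1$,
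$$\sum_{\tau<k}\langle v,\phi^\tau\rangle^2\le2+2K\epsilon^2\le4,\qquad|Z(u,f)-Z(v,g)|\le K(2\epsilon+B\epsilon)\le3B .$$
Also $|\langle u,\mu f\rangle|\le\|\mu f\|_2\le B\sqrt d$. Combining (6) and (7) with $\beta\ge50B\sqrt d$, we obtain
$$|(\hat\mu f-\mu f)_j|\le\big(\beta/3+3B+B\sqrt d\big)b_j\le\tfrac12\beta b_j .$$

This holds for every $\alpha\in[0,H]$. Hence $\hat w_j$ differs by at most $\frac12\beta b_j$ from the $j$th maximum in the definition of $\mathcal T_{i,h}V^k_{i,h+1}$. Averaging with weights $\phi_j$ proves (5). ∎

### B.2 Proof of Lemma A.2

Drop $i$ and $k$, and write $\pi=\pi^k$ and $\rho=\pi_i'\times\pi^k_{-i}$. Both inequalities hold at step $H+1$. Suppose they hold at step $h+1$.

**Left inequality.** Proposition 4.2, followed by (2) and (5), gives
$$Q_h^\rho=\mathcal T_hV^\rho_{h+1}\le\mathcal T_hV_{h+1}+2\epsilon\le\mathcal T_hV_{h+1}+\tfrac12\Gamma_h\le r_h+\langle\phi,\hat w_h\rangle+\Gamma_h .$$
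Also $Q_h^\rho\le B$, so $Q_h^\rho\le Q_h$. At each state, $\pi_h$ is a CCE of the rounded game. Therefore
$$V_h^\rho\le\mathbb E_{\rho_h}Q_h\le\mathbb E_{\rho_h}\tilde Q+\epsilon\le\mathbb E_{\pi_h}\tilde Q+\epsilon\le V_h+2\epsilon .$$

**Right inequality.** By (5) and Proposition 4.2,
$$Q_h\le\mathcal T_hV_{h+1}+\tfrac32\Gamma_h\le Q_h^\pi+P_h^0U_{h+1}+\tfrac32\Gamma_h .$$
Since $Q_h\le B$ and $Q_h^\pi+P_h^0U_{h+1}\ge0$, it follows that
$$Q_h\le Q_h^\pi+P_h^0U_{h+1}+G_h .$$
Averaging over $\pi_h$ gives $V_h\le V_h^\pi+U_h$. ∎

## C Auxiliary results

**Lemma C.1 (Azuma–Hoeffding inequality).** *Let $D_1,\dots,D_m$ be martingale differences for a filtration $(\mathcal F_t)$. Suppose that $D_t$ lies in an interval of length $\ell_t$ with $\mathcal F_{t-1}$-measurable endpoints. Then for all $x,y>0$,*
$$\mathbb P\Big(\sum_tD_t\ge x\ \text{ and }\ \sum_t\ell_t^2\le y\Big)\le e^{-2x^2/y}.$$
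*The same bound holds with $-D_t$ in place of $D_t$.*

*Proof.* Hoeffding's lemma (Hoeffding 1963) gives $\mathbb E[e^{\gamma D_t}\mid\mathcal F_{t-1}]\le e^{\gamma^2\ell_t^2/8}$ for every real $\gamma$. Hence $\exp(\gamma\sum_tD_t-\gamma^2\sum_t\ell_t^2/8)$ has mean at most $1$. For $\gamma=4x/y$, this variable is at least $e^{2x^2/y}$ on the stated event. Markov's inequality completes the proof. ∎
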